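# Sharp Dimension Dependence of Finite-dimensional Spectral Dynamics Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the approximation guarantees of Spectral Dynamics Embedding Control (SDEC) can be improved in high dimension. Consider a $d$-dimensional system with Gaussian noise and drift-to-noise ratio $R$. The known error bounds are $\tilde g_\alpha/\sqrt m$ for $m$ random features and $\tilde g_\alpha/m$ for $m$ Nyström features, where the best tuning gives $\log\tilde g_\alpha\approx R\sqrt d$. For $1\le R^2=o(d)$ we find both optimal prefactors, including the leading constants in their exponents. For random features the exponent can be lowered to $\frac34(dR^4)^{1/3}$ and no further. For Nyström features the exponent $R\sqrt d$ is optimal. We also show that polynomially many random features leave a nonvanishing error, whatever the weights and tuning, whereas a dimension-free number of Nyström features suffices.

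## I. Introduction

Dynamic programming for a stochastic nonlinear system requires a tractable space in which value functions can be approximated. For dynamics $s_{t+1}=f(s_t,a_t)+\sigma Z_t$ with standard Gaussian noise in $\mathbb R^d$, Ren, Ren, Ma, Li and Dai [1], building on [2], obtain such a space by factorizing the transition density. Their algorithm, SDEC, uses either $m$ random Fourier features or a Nyström approximation with $m$ landmarks. Up to logarithmic and horizon factors, they bound the error in the $Q$-function by $\tilde g_\alpha/\sqrt m$ and $\tilde g_\alpha/m$, respectively. Here

$$\tilde g_\alpha=(1+1/\beta)^{d/2}e^{\beta R^2/2},\qquad \beta=\frac{\alpha^2}{1-\alpha^2},\qquad R=\frac{\sup\|f\|}{\sigma},$$

and $\alpha$ is a free parameter of the factorization, introduced in [1]. Since $1/(1+\beta)\le\log(1+1/\beta)\le1/\beta$,

$$R\sqrt d-R^2/2\le\min_\alpha\log\tilde g_\alpha\le R\sqrt d .$$

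This prefactor decides how many features are needed before either bound is informative. It has remained unclear how much of it is necessary and how much tuning $\alpha$ can achieve. Moreover, two upper bounds cannot establish that one embedding is better than the other.

**Our contributions.** We settle these questions when $d\to\infty$ and $1\le R^2=o(d)$. The table gives the logarithm of the prefactor of each rate, up to a factor $1+o(1)$.

| | Rate $m^{-1/2}$ | Rate $m^{-1}$ |
|---|---|---|
| Bounds of [1] | $R\sqrt d$ (random) | $R\sqrt d$ (Nyström) |
| Optimal, random features | $\frac34(dR^4)^{1/3}$ | at least $2R\sqrt d$ |
| Optimal, Nyström features | at most $R^2/2+O(1)$ | $R\sqrt d$ |

- We determine the error curve of optimally tuned random features. For $k\le\frac12(dR^4)^{1/3}$, the worst-case error with $(8d)^k/k!$ features is $(R^2/8)^k/k!$, up to the factors stated in Theorem 1. We also obtain the optimal prefactor of every rate $m^{-p}$ with $p\le1/2$ (Theorem 2).
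- We prove a Nyström bound with no hidden logarithms, and show that no other reward-independent embedding of the drift improves its exponent (Theorem 3).
- The random-feature lower bound holds on an explicit two-action system, for unrestricted weights and for all $\alpha$ simultaneously. It also bounds the suboptimality, at the worst initial state, of every policy that SDEC can output with these features (Theorem 4).

### A. Related Work on Random Features

The closest lower bounds are those of Ghorbani et al. [4]; see also [5]. They show that polynomially many random features fit only the low-degree part of a target when inputs and frequencies lie on spheres. We borrow their use of nearly orthogonal Gegenbauer polynomials. Our target is the *constant* function, the easiest one in their theory. It becomes hard because the radius of the input varies. Our sharp constants also require the degree to grow with $d$.

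Other lower bounds take a worst case over a large class of targets [6]–[8], as our Proposition 4 does, or concern the kernel matrix [9]. The Gaussian RKHS is known not to contain nonzero constants [10], but this does not limit approximation with unrestricted weights. Indeed, random features can converge spectrally at the price of ill-conditioning [14].

Nyström and Fourier features are compared through upper bounds in [11]. Trigonometric and positive exponential features are compared through the variance of kernel estimates in [12], [13], and the Nyström features below span a space of such positive features. Our upper bounds use Monte Carlo approximation as in [3], control variates, and the least-squares stability argument of [15].

## II. Problem Setup and Preliminaries

### A. The Control Problem and the Two Embeddings

Rescale so that $\sigma=1$, and fix a discount factor $\gamma\in(0,1)$. We use the boundedness condition of [1].

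**Assumption 1.** The action set is finite, and $f$ and the reward $r$ are measurable with $\|f\|\le R$ and $|r|\le1$, where $R\ge1$.

By Doeblin's condition, each stationary policy $\pi$ has a unique invariant state-action law $\nu$. We write $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm. Let $Z$ denote a standard Gaussian vector and put $GV(x)=\mathbb E V(x+Z)$. Then

$$Q^\pi(s,a)=r(s,a)+\gamma\,GV^\pi(f(s,a)),\qquad |V^\pi|\le\frac1{1-\gamma}.\tag{1}$$

SDEC works in the span of $\Phi=(r,\psi_1\circ f,\dots,\psi_m\circ f)$. Up to scalars, its random features are

$$\psi_j(x)=e^{\beta\|x\|^2/2}\cos\big(\sqrt{1+\beta}\,\omega_j^\top x+b_j\big),\tag{2}$$

with independent $\omega_j\sim\mathcal N(0,I)$ and $b_j\sim\mathrm{Unif}[0,2\pi]$. We allow $\beta=0$.

The Nyström embedding draws independent landmarks $y_j\sim\mathcal N(0,\alpha^{-2}I)$ and uses the kernel $k_\alpha(y,y')=e^{-(1-\alpha^2)\|y-y'\|^2/2}$. Its features are an invertible linear transformation of the functions $e^{\beta\|x\|^2/2}k_\alpha(y_j,x/(1-\alpha^2))$. Expanding the square shows that these are multiples of

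$$\psi_j(x)=\chi_x(y_j),\qquad \chi_x(y):=e^{x^\top y-\|x\|^2/2}.\tag{3}$$

We keep all $m$ features. Rank truncation only shrinks the span, so our lower bound covers it too.

For either embedding, define

$$\mathcal E(m)=\inf_\alpha\ \sup_{f,r,\pi}\ \mathbb E\min_{\hat Q\in\operatorname{span}\Phi}\|Q^\pi-\hat Q\|_\nu,\qquad \Gamma(p)=\sup_{m\ge1}m^p\mathcal E(m).$$

Thus $\Gamma(p)$ is the best prefactor of the rate $m^{-p}$. Subscripts rf and nys indicate the embedding. The projected Bellman solution studied in [1] has error within a factor $1/(1-\gamma)$ of this minimum [16], so it has the same exponents.

Throughout, $c,C,c_0$ are positive absolute constants, with $c_0$ sufficiently small. Constants in $O(\cdot)$ may depend on $\gamma$. Limits are taken as $d\to\infty$ with $1\le R^2=o(d)$.

### B. Spherical Harmonics and Bessel Functions

Let $v$ be uniform on $S^{n-1}$, where $n\ge3$, and put $h=n/2$. Let $\mathcal H_K$ be the space of spherical harmonics of degree $K$, with dimension $D_K$ and orthogonal projection $\Pi_K$. Let $P_K$ be the corresponding Gegenbauer polynomial, normalized by $P_K(1)=1$. With $(b)_l$ the rising factorial, define

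$$\Lambda_b(t)=\sum_{l\ge0}\frac{(-t)^l}{l!\,(b)_l}.$$

For unit vectors $v',v''$ and $\xi\in\mathbb C$, we have the standard formulas [17], [18]

$$D_K\ge\frac{(n-1)^K}{K!},\qquad \mathbb E_v\big[P_K(v^\top v')P_K(v^\top v'')\big]=\frac{P_K(v'^\top v'')}{D_K},\tag{4}$$

$$\Pi_K\,e^{i\xi v^\top v'}=\frac{(i\xi/2)^K}{(h)_K}\,\Lambda_{h+K}(\xi^2/4)\,D_KP_K(v^\top v').\tag{5}$$

Gaussian hypercontractivity [19] gives $\|q\|_4\le3^{K/2}\|q\|_2$ for polynomials of degree at most $K$. By homogeneity, the same inequality holds on $\mathcal H_K$.

**Lemma 1.** *Let $b\ge2$ and $0\le t\le(b-1)^2/8$. Then*

$$\Lambda_b(t)\ge\exp\Big(-\frac tb\Big(1+\frac{4t}{(b-1)^2}\Big)\Big),\qquad \sup_{t'\ge t}|\Lambda_b(t')|\le2e^{-t/(b+1)}.$$

*Proof.* The positive zeros of the Bessel function $J_{b-1}$ exceed $b-1$. Its product formula [18, Ch. XV] therefore gives $\Lambda_b(t)=\prod_i(1-t/t_i)$, with $t_i>(b-1)^2/4$ and $\sum_i1/t_i=1/b$. On $[0,1/2]$ we have $-z-z^2\le\log(1-z)\le-z$. This gives the first claim, and also $\Lambda_b(t)\le e^{-t/b}$.

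Since $t\Lambda_b''+b\Lambda_b'+\Lambda_b=0$, the function $\Lambda_b^2+t(\Lambda_b')^2$ has derivative $(1-2b)(\Lambda_b')^2\le0$. Because $\Lambda_b'=-\Lambda_{b+1}/b$, its value at $t$ is at most $2e^{-2t/(b+1)}$. ∎

## III. A Hard System for Random Features

In this section we construct a system in which one coordinate matters for control and the others only vary the norm of the drift.

Fix an integer $k\ge1$, and put

$$n=d-1,\qquad \tau=(2k)^{-1/2},\qquad U=\frac{R^2-\tau^2}2,\qquad \kappa=\frac\gamma2e^{-1/2}\sin\tau.$$

Let $\mu$ be the law of $\sqrt{2u}\,v$, where $u\sim\mathrm{Unif}[0,U]$ and $v\sim\mathrm{Unif}(S^{n-1})$ are independent. Let $J$ be the distribution function of $\|X+Z\|$, where $X\sim\mu$ is independent of $Z$. For $s=(s_1,\bar s)\in\mathbb R\times\mathbb R^n$ and $a\in\{-1,1\}$, define

$$f(s,a)=(a\tau,\bar f(\bar s)),\qquad \bar f(\bar s)=\sqrt{2UJ(\|\bar s\|)}\,\frac{\bar s}{\|\bar s\|},\qquad r(s,a)=\frac{\sin s_1-a\cos s_1}2,\tag{6}$$

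with $\bar f(0)=0$. The system is continuous and satisfies Assumption 1.

Write $\omega_j=(\omega_{j,1},\bar\omega_j)$. Let $\mathcal F$ be the span of the $n$-dimensional features (2) with frequencies $\bar\omega_j$ and phases $b_j+\pi/2$. Set

$$\rho=\min_{F\in\mathcal F}\|1-F\|_{L^2(\mu)}\le1.$$

**Lemma 2.** *For system (6) and every $\hat Q\in\operatorname{span}\Phi$:*

1. *For the uniform policy $\pi$ and any function $B(s)$, we have $\|Q^\pi-\hat Q-B\|_\nu\ge\kappa\rho/5$.*
2. *The policy $\hat\pi(a|s)\propto\exp\hat Q(s,a)$ satisfies $\sup_s\big(V^*(s)-V^{\hat\pi}(s)\big)\ge\kappa\rho$.*

*Proof.* Let $\lambda$ be the coefficient of $r$ in $\hat Q$. By the cosine addition formula, some $F\in\mathcal F$ satisfies

$$\tfrac12\big(\hat Q(s,1)-\hat Q(s,-1)\big)=F(\bar f(\bar s))-\tfrac\lambda2\cos s_1.\tag{7}$$

1) The Bellman equation of the uniform policy is solved by $V^\pi=\frac12\sin s_1$ and $Q^\pi=r+a\kappa$. The map $\bar f$ sends the law of $X+Z$ to $\mu$. Hence, under $\nu$, the variables $a,s_1,\bar s$ are independent, $\bar f(\bar s)\sim\mu$, and $s_1$ is an equal mixture of $\mathcal N(\pm\tau,1)$. In particular,

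$$\operatorname{Var}(\cos s_1)=\tfrac12(1-e^{-1})(1-e^{-1}\cos2\tau)>0.19.$$

Put $t=(\lambda-1)/2$. Keeping only the part of the error that is odd in $a$ gives

$$\|Q^\pi-\hat Q-B\|_\nu^2\ge\mathbb E(t\cos s_1+\kappa-F)^2\ge0.19\,t^2+(\kappa+t\,\mathbb E\cos s_1)^2\rho^2.$$

The first term proves the claim if $|t|\ge\kappa/2$, and the second does otherwise.

2) The optimal Bellman equation is solved by $Q^*=r+a\kappa+c^*$ for a constant $c^*$. Indeed, the corresponding value is $V^*=\frac12\sin s_1+|\kappa-\frac12\cos s_1|+c^*$, whose middle term is even in $s_1$.

Since $\kappa<1/4$, there are states with $\frac12\cos s_1=\kappa(1\pm\rho)$ and arbitrary $\bar s$. At these states the wrong action loses $2\kappa\rho$ in $Q^*$. If the claim fails, then $\hat\pi$ chooses the wrong action with probability less than $1/2$ at all of them, because $Q^{\hat\pi}\le Q^*$. By (7),

$$\lambda\kappa(1-\rho)<F<\lambda\kappa(1+\rho)\qquad\mu\text{-almost everywhere}.$$

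Thus $\lambda>0$ and $\|1-F/(\lambda\kappa)\|_{L^2(\mu)}<\rho$, a contradiction. ∎

The function $B$ shows that adding a bias term, or any features of the state alone, does not remove the error.

## IV. Theoretical Analysis

The main difficulty is to bound $\rho$ from below. The weights are unrestricted and the target is a single function, so neither norm bounds nor dimension counting apply directly.

The proof has the following outline. The average of a feature over the sphere $\|x\|^2=2u$ is roughly proportional to $e^{-u}$, regardless of $\alpha$. To produce a constant, a combination must exploit the small fluctuations of $\|\omega_j\|$, which requires large weights. Large weights create harmonics of degree $2k$, and these cannot cancel. Both estimates contain the factor $(1+\beta)^k$, so comparing them eliminates the tuning parameter.

### A. Error Analysis for Random Features

**Lower bound.** In Lemma 3 and Proposition 1 the features live in $\mathbb R^n$. Assume $1\le k\le c_0n$ and $m\le3(8n)^k/k!$. Put

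$$h=\frac n2,\qquad L=k\log\frac nk,\qquad \delta=\sqrt{L/n},\qquad \Delta=L\delta,\qquad z_0=20L.$$

For small $c_0$, the number $\delta$ is small, $L\ge\max\{k,\log n\}$ is large, and $m\le e^{2L}$. Define

$$\zeta_j=\frac{\|\omega_j\|^2}2,\qquad v_j=\frac{\omega_j}{\|\omega_j\|},\qquad T_j=\max_{0\le z\le z_0}\Big|\frac{d^k}{dz^k}\big(e^z\Lambda_h(\zeta_jz)\big)\Big|.$$

**Lemma 3.** *With probability at least $0.9$, all of the following hold:*

1. *$|\zeta_j/h-1|\le5\delta$ for all $j$, and $\|\omega_i\pm\omega_j\|^2\ge n$ for all $i\ne j$.*
2. *$\big(P_{2k}(v_i^\top v_j)\big)_{i,j}\succeq\frac12I$.*
3. *$\sum_jT_j^2\le Ce^{C\Delta}\,m\,k!/h^k$.*

The proof is in Appendix A. This event does not involve $\beta$ or the phases.

**Proposition 1 (Approximation of a constant).** *On the event of Lemma 3, for all $U>0$, all $\beta\ge0$, all phases and all weights,*

$$\Big\|1-\sum_jw_j\psi_j\Big\|_{L^2(\mu)}\ge\frac ck\,e^{-U-C\Delta}\,\frac{(U/4)^k}{k!}.$$

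*Proof.* Write $F=\sum_jw_j\psi_j$ and $\epsilon=\|1-F\|_{L^2(\mu)}$. Put $\theta=1+\beta$ and $z=\theta u$.

*Case 1: $\theta U>z_0$.* Fix $u\ge U/2$. On the corresponding sphere, the features are multiples of $\varphi_j(v)=\cos(\sqrt{2z}\,\omega_j^\top v+b_j)$. Suppose $\|\omega\|^2\ge n/2$. Then (5) with $K=0$, and Lemma 1 with $t=z_0n/8$, give for every $b$

$$\big|\mathbb E_v\cos(\sqrt{2z}\,\omega^\top v+b)\big|\le|\Lambda_h(z\|\omega\|^2/2)|\le2e^{-4L}.$$

Apply this to $\omega_j$, $2\omega_j$ and $\omega_i\pm\omega_j$. The Gram matrix of the $\varphi_j$ is entrywise within $2e^{-4L}$ of $I/2$, so it is at least $I/4$. The projection of $1$ onto their span has squared norm at most $16me^{-8L}\le1/2$. Averaging over $u$ gives $\epsilon\ge1/2$. This suffices because $e^{-U}U^k/k!\le1$.

*Case 2: $\theta U\le z_0$.* Let $K=2k$ and $\tilde w_j=w_j\cos b_j$. We first bound the weights by the error. By (5), for each $u$,

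$$\Pi_KF=(-1)^ke^{-u}D_K\sum_j\tilde w_j\frac{(\zeta_jz)^k}{(h)_K}\,e^z\Lambda_{h+K}(\zeta_jz)\,P_K(v_j^\top v).$$

Since $\zeta_jz\le2hz_0\le(h-1)^2/8$, Lemma 1 gives

$$e^z\Lambda_{h+K}(\zeta_jz)\ge\exp\big(z-z(1+5\delta)(1+C\delta^2)\big)\ge e^{-C\Delta}.$$

We also have $(n-1)\zeta_j/(h+K)^2\ge2(1-C\delta)$, so (4) gives

$$\frac{D_K\zeta_j^K}{(h)_K^2}\ge\frac{2^K}{K!}e^{-C\Delta}.$$

Now use $\Pi_K1=0$, (4), Lemma 3(2) and $\mathbb Eu^K=U^K/(K+1)$ to obtain

$$\epsilon^2\ge\mathbb E_u\|\Pi_KF\|^2\ge\frac12e^{-2U-C\Delta}\frac{(2\theta U)^{2k}}{(2k+1)!}\|\tilde w\|^2.\tag{8}$$

Next consider the radial average. By (5),

$$M(u):=e^u\,\mathbb E_vF=\sum_j\tilde w_j\,e^{\theta u}\Lambda_h(\zeta_j\theta u).$$

The shifted Legendre polynomial $p_k(t)=\frac1{k!}\frac{d^k}{dt^k}(t^2-t)^k$ satisfies $|p_k|\le1$ on $[0,1]$. Integrating by parts $k$ times gives

$$\ell(g):=\int_0^1g(Ut)p_k(t)\,dt=\eta\,\mathbb Eg^{(k)}(UW),\qquad \eta=\frac{U^kk!}{(2k+1)!},$$

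where $W\sim\mathrm{Beta}(k+1,k+1)$. Therefore

$$\ell(e^u)\ge\eta,\qquad |\ell(e^u-M)|\le e^U\epsilon,\qquad |\ell(M)|\le\eta\,\theta^k\sum_j|\tilde w_j|T_j.$$

Bound the last sum using Cauchy–Schwarz, (8) and Lemma 3(3). The powers of $\theta$ cancel, and we get

$$\eta\le e^U\epsilon+Ce^{U+C\Delta}\epsilon\left(\frac{m\,(k!)^3}{(2k+1)!\,(2n)^k}\right)^{1/2}.$$

Finally, $4^k\le(2k+1)!/(k!)^2\le(2k+1)4^k$. The left inequality bounds the fraction above by $mk!/(8n)^k\le3$. The right one gives $\eta\ge(U/4)^k/((2k+1)k!)$. ∎

We now return to dimension $d$ and define

$$m_k=\frac{(8d)^k}{k!},\qquad \varepsilon_k=\frac{(R^2/8)^k}{k!},\qquad \Delta_k=\frac{(k\log(d/k))^{3/2}}{\sqrt d}.$$

For system (6) we have $(d/n)^k\le3$, $(2U)^k\ge R^{2k}/2$ and $\kappa\ge c\gamma/\sqrt k$. Hence, if $1\le k\le c_0d$ and $m\le m_k$, then with probability at least $0.9$, simultaneously for all $\alpha$,

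$$\kappa\rho\ge c\gamma k^{-3/2}e^{-R^2/2-C\Delta_k}\,\varepsilon_k.\tag{9}$$

**Upper bound.** We next show that a suitable $\alpha$ matches (9) on every system.

**Proposition 2 ($Q$-approximation with random features).** *For every $\beta>1$ and every $m$,*

$$\mathcal E_{\rm rf}(m)\le\frac\gamma{1-\gamma}\sqrt{\frac2m}\;e^{\beta R^2/2}(1-\beta^{-2})^{-d/4}.\tag{10}$$

*If $1\le k\le\frac12(dR^4)^{1/3}$ and $m\ge m_k/2$, the choice $\beta=2k/R^2$ gives*

$$\mathcal E_{\rm rf}(m)\le\frac{C\gamma}{1-\gamma}\,k\,e^{R^2+k^2/d}\,\varepsilon_k.\tag{11}$$

*Proof.* By (1), it suffices to approximate $GV$ for $|V|\le1$. Put $u=\|x\|^2/2$. For a power series $H=\sum_\iota H_\iota x^\iota$, indexed by multi-indices, define

$$\|H\|_{(\beta)}^2=\sum_\iota\iota!\,H_\iota^2\,\beta^{-|\iota|}.$$

The Hermite polynomials are orthogonal, with $\mathbb E\,\mathrm{He}_\iota(Z)^2=\iota!$, and satisfy $\mathbb E[\mathrm{He}_\iota(Z)e^{i\sqrt\beta Z^\top x}]=(i\sqrt\beta x)^\iota e^{-\beta u}$. Thus, whenever the norm is finite, there is a function $A$ with

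$$H(x)=e^{\beta u}\,\mathbb E\big[A(Z)e^{i\sqrt\beta Z^\top x}\big],\qquad \mathbb E|A|^2=\|H\|_{(\beta)}^2.\tag{12}$$

We apply this twice. First, $GV(x)=\sum_\iota\mathbb E[V(Z)\mathrm{He}_\iota(Z)]x^\iota/\iota!$, so Parseval's identity gives $\|GV\|_{(1)}\le1$. Second, applying the Laplacian $l$ times to $\|x\|^{2l}$ gives $4^ll!(d/2)_l$. Hence a radial series $q(u)=\sum_lq_lu^l$ has

$$\|q\|_{(\beta)}^2=\sum_lq_l^2\,l!\,(d/2)_l\,\beta^{-2l}.$$

Multiply the two representations, using independent Gaussians $Z_1,Z_2$, and condition on $\omega=(Z_1+\sqrt\beta Z_2)/\sqrt{1+\beta}$. This gives a new function $A$ with

$$e^{-u}q(u)\,GV(x)=e^{\beta u}\,\mathbb E\big[A(\omega)e^{i\sqrt{1+\beta}\,\omega^\top x}\big],\qquad \mathbb E|A|^2\le\|q\|_{(\beta)}^2.$$

With $w_j=\frac2m\operatorname{Re}(A(\omega_j)e^{-ib_j})$, the sum $\sum_jw_j\psi_j(x)$ is an unbiased estimate of the left side. Its variance is at most $2e^{\beta R^2}\|q\|_{(\beta)}^2/m$ for $\|x\|\le R$. Integrating against $\nu$ yields

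$$\frac{1-\gamma}\gamma\mathcal E_{\rm rf}(m)\le\max_{0\le u\le R^2/2}|1-e^{-u}q(u)|+\sqrt{2/m}\;e^{\beta R^2/2}\|q\|_{(\beta)}.\tag{13}$$

Taking $q=e^u$ gives $\|q\|_{(\beta)}^2=(1-\beta^{-2})^{-d/2}$ and proves (10).

For (11), let $q$ interpolate $e^u$ at the $k$ Chebyshev nodes of $[0,R^2/2]$. The first term of (13) is then at most $2e^{R^2/2}\varepsilon_k$. Newton's interpolation formula gives

$$|q_l|\le\sum_{i\ge l}\frac{e^{R^2/2}}{i!}\binom il(R^2/2)^{i-l}=\frac{e^{R^2}}{l!}.$$

The condition on $k$ ensures that $X:=(d/2+k)/\beta^2\ge k$. Consequently,

$$\|q\|_{(\beta)}^2\le e^{2R^2}\sum_{l<k}\frac{X^l}{l!}\le e^{2R^2}(eX/k)^k.$$

By Stirling's bound, the square of the second term of (13) is at most

$$\frac2me^{2R^2+2k^2/d}\Big(\frac{dR^4}8\Big)^k\Big(\frac ek\Big)^{3k}\le Ck^{3/2}e^{2R^2+2k^2/d}\,\frac{m_k}m\,\varepsilon_k^2.\qquad∎$$

Combining Lemma 2(1), (9) and (11), and noting that $k^2/d\le\Delta_k$, gives the error curve.

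**Theorem 1.** *For $1\le k\le\min\{c_0d,\frac12(dR^4)^{1/3}\}$,*

$$\mathcal E_{\rm rf}\left(\left\lfloor\frac{(8d)^k}{k!}\right\rfloor\right)=\frac{(R^2/8)^k}{k!}\,\exp\big(O(R^2+\log k+\Delta_k)\big).$$

*The lower bound holds for all $k\le c_0d$.*

The last factor is $e^{o(k)}$ whenever $R^2=o(k)$ and $k=o(d)$. For fixed $R$ and $k$, the error stays bounded away from zero as $d\to\infty$. Hence no number of features polynomial in $d$ and $1/\varepsilon$ guarantees accuracy $\varepsilon$, even when $R=1$.

**Theorem 2.** *For fixed $0<p\le1/2$,*

$$\log\Gamma_{\rm rf}(p)=(1+o(1))(1+p)k_p,\qquad k_p:=\big((8d)^pR^2/8\big)^{1/(1+p)}.$$

*The lower bound holds for every fixed $p>0$. In particular,*

$$\log\Gamma_{\rm rf}(1/2)=\big(\tfrac34+o(1)\big)(dR^4)^{1/3},\qquad \log\Gamma_{\rm rf}(1)\ge(2-o(1))R\sqrt d.$$

*Proof.* We have $m_k^p\varepsilon_k=(k_p^k/k!)^{1+p}$. Also $R^2+\log d=o(k_p)$ and $k_p=o(d)$. Theorem 1 with $k=\lceil k_p\rceil$ and Stirling's formula give the lower bound.

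For $p=1/2$, the upper bound is (10) with $\beta=(d/R^2)^{1/3}$.

For $p<1/2$, put $k^*=\lfloor k_{1/2}\rfloor$ and consider three ranges of $m$. If $m<m_1$, then $m^p\mathcal E_{\rm rf}(m)=O(d^p)$. If $m_k\le m<m_{k+1}$ with $1\le k<k^*$, then (11) and $m_{k+1}\le8dm_k$ give

$$m^p\mathcal E_{\rm rf}(m)\le e^{O(R^2+\log d)}\left(\frac{(k_pe^{k^*/d})^k}{k!}\right)^{1+p}\le e^{(1+p+o(1))k_p}.$$

If $m\ge m_{k^*}$, the case $p=1/2$ gives $m^p\mathcal E_{\rm rf}(m)\le m_{k^*}^{p-1/2}e^{O(k^*)}$. This is eventually at most $1$, since $m_{k^*}\ge(d/k^*)^{k^*}$ and $d/k^*\to\infty$. ∎

**Remark 1 (Removing the obstruction).** The difficulty comes from the way (2) ties the amplitude to the bandwidth. Apply (12) directly to $GV$. It shows that the features $e^{\|x\|^2/2}\cos(\omega_j^\top x+b_j)$, which are the trigonometric softmax features of [12], have expected error at most $\frac\gamma{1-\gamma}e^{R^2/2}\sqrt{2/m}$ in every dimension. No value of $\alpha$ produces them.

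### B. Error Analysis for Nyström Features

**Proposition 3 ($Q$-approximation with Nyström features).** *Uniformly in $m\ge1$,*

$$\mathcal E_{\rm nys}(m)\le\frac\gamma{1-\gamma}\min\left\{\frac{e^{R^2/2}}{\sqrt m},\ \frac{e^{(1+o(1))R\sqrt d}}m\right\}.$$

The proof is in Appendix B. The first bound holds for all $d$ and $R$. The second has no counterpart of the factor $(\log m)^{O(d)}$ hidden in the Nyström bound of [1]. We now match it with a lower bound for arbitrary embeddings of the drift.

**Proposition 4.** *Let $K\ge2$ and $m\le D_K/2$, with harmonics taken on $S^{d-1}$. For any distribution of $m$ features $\psi_j$ that are square integrable on the sphere of radius $R$, some system and policy satisfy*

$$\mathbb E\min_{\hat Q\in\operatorname{span}\Phi}\|Q^\pi-\hat Q\|_\nu\ge\frac\gamma8e^{-R^2/2}\Big(\frac{R\sqrt d}{d+2K}\Big)^K.$$

*Proof.* Put $v(s)=s/\|s\|$, with $v(0)$ any unit vector. Take actions $\{0,1\}$, the uniform policy, $f(s,a)=Rv(s)$ and $r(s,a)=aY(v(s))$, where $|Y|\le1$. Under $\nu$, the direction $v(s)$ is uniform.

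The operator $\mathcal TY(v')=\mathbb EY(v(Rv'+Z))$ commutes with rotations, so it acts on $\mathcal H_K$ by a scalar $t_K$. Evaluate it on $P_K(v'^\top\cdot)$ at $v'$. A Gaussian change of measure, (5) with $\xi=-iR\|Z\|$, and Jensen's inequality give

$$t_K=e^{-R^2/2}\,\mathbb E\big[P_K(v'^\top v(Z))e^{Rv'^\top Z}\big]\ge e^{-R^2/2}\frac{\mathbb E(R\|Z\|/2)^K}{(d/2)_K}\ge e^{-R^2/2}\Big(\frac{R\sqrt d}{d+2K}\Big)^K.$$

At action $0$ the reward feature vanishes and $Q^\pi=\frac12\sum_{i\ge1}\gamma^i\mathcal T^iY$. Projecting onto $\mathcal H_K$ shows that the error is at least

$$\frac{\gamma t_K}{2\sqrt2}\operatorname{dist}(\Pi_KY,E),\qquad E=\Pi_K\operatorname{span}\{\psi_j(R\,\cdot)\}.$$

It remains to choose $Y$. An isotropic Gaussian element $g\in\mathcal H_K$ with unit pointwise variance has $\mathbb E\|g\|_1=\sqrt{2/\pi}$ and $\mathbb E\|g\|_2\le1$. Hence some nonzero $g$ satisfies $\|g\|_1\ge\sqrt{2/\pi}\|g\|_2$. For $Y_0=\operatorname{sign}g$, this implies $\|\Pi_KY_0\|\ge\sqrt{2/\pi}$.

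Let $Y$ be a uniformly random rotation of $Y_0$. Since $\mathcal H_K$ is irreducible,

$$\mathbb E\operatorname{dist}(\Pi_KY,E)^2\ge(1-m/D_K)\|\Pi_KY_0\|^2.$$

The distance never exceeds $\|\Pi_KY_0\|$, so its mean is at least $\frac12\sqrt{2/\pi}$. Some fixed rotation therefore has expected error at least $\gamma t_K/8$. ∎

**Theorem 3.** *We have*

$$\log\Gamma_{\rm nys}(1)=(1+o(1))R\sqrt d=(1+o(1))\min_\alpha\log\tilde g_\alpha.$$

*No embedding of the drift that is chosen independently of the reward has a smaller leading exponent.*

*Proof.* Proposition 3 gives the upper bound. For the lower bound, take $K=\lceil R\sqrt d\rceil$ and $m=\lfloor D_K/2\rfloor$ in Proposition 4. By (4), $m$ times the error is at least

$$c\gamma e^{-R^2/2}\frac{(R\sqrt d)^K}{K!}\Big(\frac{d-1}{d+2K}\Big)^K=e^{R\sqrt d-O(R^2+\log d)}.\qquad∎$$

### C. Error Analysis for Control

Every iterate of SDEC has the form $\hat\pi\propto\exp\hat Q$ with $\hat Q\in\operatorname{span}\Phi$. Lemma 2(2) and (9) therefore give the following.

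**Theorem 4.** *Let $1\le k\le c_0d$ and $m\le(8d)^k/k!$. On system (6), with probability at least $0.9$ over the random features, every such policy satisfies, for every $\alpha$,*

$$\sup_s\big(V^*(s)-V^{\hat\pi}(s)\big)\ge c\gamma k^{-3/2}e^{-R^2/2-C\Delta_k}\,\frac{(R^2/8)^k}{k!}.$$

More samples or more policy updates cannot reduce this gap, although the optimal policy only thresholds $\cos s_1$. Theorem 4 concerns the worst initial state. We do not claim the same bound at a prescribed initial state, which is the criterion in the control theorem of [1].

## V. Conclusion

For $1\le R^2=o(d)$, the exponent $R\sqrt d$ in the guarantees of SDEC is optimal for the Nyström bound, while the optimal exponent for the random-feature bound is $\frac34(dR^4)^{1/3}$. At a fixed drift-to-noise ratio, $O(\varepsilon^{-2})$ Nyström features give accuracy $\varepsilon$ in every dimension, and no polynomial number of the random features does. The sharp exponents when $R^2$ is comparable to $d$, and the exact random-feature prefactor for $p>1/2$, are not determined here.

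## Appendix

### A. Detailed Proof for Lemma 3

*Part 1.* For $0<t<1$, we have $\mathbb P(|\chi_n^2/n-1|>t)\le2e^{-nt^2/8}$. Both $\|\omega_j\|^2$ and $\|\omega_i\pm\omega_j\|^2/2$ have law $\chi_n^2$. The failure probability is therefore at most $2me^{-25L/8}+2m^2e^{-n/32}$, which is below $0.02$ for small $c_0$.

*Part 2.* Let $D=D_{2k}$, and let $N$ be the off-diagonal part of the matrix. Expand $\operatorname{tr}N^4$ into closed walks.

- By (4), a walk with four distinct vertices has expectation $D^{-3}$.
- By (4), a walk with three distinct vertices has expectation $D^{-2}$.
- By hypercontractivity, a walk with two distinct vertices has expectation at most $9^{2k}D^{-2}$.

Thus

$$\mathbb E\operatorname{tr}N^4\le m^4D^{-3}+2m^3D^{-2}+81^km^2D^{-2}.$$

From $D\ge(n-1)^{2k}/(2k)!$ and $m\le3(8n)^k/k!$ we get $m^2\le C^kD$. Hence $\mathbb E\operatorname{tr}N^4\le C^kD^{-1/2}\le(Ck/n)^k$. Markov's inequality gives $\mathbb P(\|N\|>1/2)\le0.02$ for small $c_0$.

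*Part 3.* The variable $\zeta_j$ has law $\mathrm{Gamma}(h,1)$. The Laguerre polynomials satisfy [20, §5.1]

$$e^z\Lambda_h(\zeta z)=\sum_{l\ge0}L_l^{(h-1)}(\zeta)\frac{z^l}{(h)_l},\qquad \mathbb E\,L_l^{(h-1)}(\zeta_j)^2=\frac{(h)_l}{l!}.$$

Differentiating $k$ times and applying Minkowski's inequality gives

$$(\mathbb ET_j^2)^{1/2}\le\sum_{i\ge0}\frac{z_0^i}{i!}\sqrt{\frac{(k+i)!}{(h)_{k+i}}}\le\sqrt{\frac{k!}{h^k}}\sum_{i\ge0}\frac{z_0^i}{i!}\min\Big\{1,\frac{k+i}h\Big\}^{i/2}.$$

In the last sum, the terms with $i\le6z_0$ contribute at most $\exp\big(z_0\sqrt{(k+6z_0)/h}\big)\le e^{C\Delta}$. The remaining terms contribute at most $\sum_{i\ge1}(e/6)^i<1$. Markov's inequality proves the claim with failure probability at most $0.05$. ∎

### B. Detailed Proof for Proposition 3

For fixed $m$, the joint law of the landmarks converges in total variation to the standard Gaussian law as $\alpha\uparrow1$. The span of (3) depends only on the landmarks, and the error is bounded uniformly over systems. We may therefore take $y_j\sim\mathcal N(0,I)$.

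Fix $|V|\le1$ and $\|x\|\le R$. Norms of functions of $y$ are Gaussian $L^2$ norms. We have

$$GV(x)=\mathbb E[V(Z)\chi_x(Z)],\qquad \|\chi_x\|^2\le e^{R^2}.$$

Hence $\frac1m\sum_jV(y_j)\chi_x(y_j)$ has mean squared error at most $e^{R^2}/m$. Together with (1), this proves the first bound.

For the second bound we may assume $N=\lfloor m/2\rfloor\ge2$. We fit a polynomial to $\chi_x$ on the first $N$ landmarks and use it as a control variate on the next $N$.

*Stability of the fit.* For $K\ge1$, let $\mathbf h(y)$ be the vector of orthonormal Hermite polynomials of degree at most $K$. Let $S=\{y:\|y\|\le\sqrt d+3\sqrt K\}$. Gaussian concentration gives $\mathbb P(S^c)\le e^{-9K/2}$. By hypercontractivity, every polynomial $q$ of degree at most $K$ satisfies

$$\mathbb E[q^2\mathbf 1_{S^c}]\le3^Ke^{-9K/4}\|q\|^2\le\tfrac12\|q\|^2.$$

Thus $\mathbb E[\mathbf 1_S\mathbf h\mathbf h^\top]\succeq I/2$.

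Put $t=R/\sqrt d=o(1)$. Mehler's formula [19] gives, for $y\in S$,

$$\|\mathbf h(y)\|^2\le t^{-K}(1-t^2)^{-d/2}e^{t\|y\|^2/(1+t)}\le M_K:=B_0B_1^K,$$

where $B_0=e^{td(1+2\sqrt t)}$ and $B_1=e^{18\sqrt t}/t$. Here we used $\|y\|^2\le(1+\sqrt t)d+18K/\sqrt t$. Taking traces also shows that $\mathbf h$ has at most $2M_K$ entries.

The matrix Chernoff bound [21] states the following. Suppose independent positive semidefinite $D\times D$ matrices have norms at most $M$, and their expected sum is at least $\lambda I$. Then their sum is at least $\lambda I/2$, except with probability at most $De^{-\lambda/(8M)}$. Consequently, if

$$N\ge32M_K\log N,\tag{14}$$

then, except with probability at most $1/N$,

$$\sum_{j\le N}\mathbf 1_S(y_j)\,\mathbf h(y_j)\mathbf h(y_j)^\top\succeq\frac N4I.\tag{15}$$

*The estimator.* When (15) holds, let $q_x$ be the least-squares polynomial fit to $\chi_x$, of degree at most $K$, on those first $N$ landmarks that lie in $S$. Otherwise set $q_x=0$.

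Let $\chi_x^\perp$ be the part of $\chi_x$ of Hermite degree greater than $K$. It satisfies

$$\|\chi_x^\perp\|^2\le e_K:=\sum_{l>K}\frac{R^{2l}}{l!}.$$

Least squares is a projection in the empirical norm. On (15), the fit to $\chi_x^\perp$ therefore has squared norm at most $\frac4N\sum_{j\le N}\chi_x^\perp(y_j)^2$. It follows that

$$\mathbb E\|\chi_x-q_x\|^2\le5e_K+e^{R^2}/N.$$

Define

$$\hat I(x)=\mathbb E_Z[V(Z)q_x(Z)]+\frac1N\sum_{j=N+1}^{2N}V(y_j)(\chi_x-q_x)(y_j).$$

This is a linear combination of the values $\chi_x(y_j)$ with coefficients independent of $x$, so it lies in the Nyström span. Given the first $N$ landmarks, it is unbiased for $GV(x)$ and has variance at most $\|\chi_x-q_x\|^2/N$. Therefore

$$N^2\,\mathbb E\big(\hat I(x)-GV(x)\big)^2\le5Ne_K+e^{R^2}.\tag{16}$$

*Choice of degree.* Both $\log B_0$ and $B_1R^2$ equal $(1+o(1))R\sqrt d$. If no $K\ge1$ satisfies (14), then $N\le CM_1\log M_1=e^{(1+o(1))R\sqrt d}$, and the first bound of the proposition already implies the second.

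Otherwise take the largest such $K$. Then $N\le CM_{K+1}\log M_{K+1}$, and so

$$Ne_K\le CB_0\sum_{l\ge0}(\log B_0+l\log B_1)\frac{(B_1R^2)^l}{l!}=CB_0\big(\log B_0+B_1R^2\log B_1\big)e^{B_1R^2}.$$

The right side is $e^{(2+o(1))R\sqrt d}$ and does not depend on $m$. Substituting into (16), integrating against $\nu$ and using (1) completes the proof. ∎
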